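# A STAIRCASE OF SHARP THRESHOLDS FOR ROBUST CLUSTERING OF SPARSE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

"Low rank plus sparse" convex programs recover planted clusters even after an adversary adds edges inside the clusters and deletes edges elsewhere. Their standard guarantees require the effective density of every cluster to exceed the spectral norm $2\sqrt d$ of the noise, where $d$ is the background degree. We show that for small clusters in sparse graphs the right constant is not 2, but follows an infinite staircase

$$2,\quad \sqrt3,\quad \tfrac32,\quad \sqrt2,\quad \tfrac43,\quad \sqrt{5/3},\quad \dots\ \to 1 .$$

The $\ell$-th value applies to clusters of size between $n/d^{(\ell+1)/2}$ and $n/d^{\ell/2}$. Above it, a convex program of polynomial size recovers all clusters exactly, against every monotone adversary. Below it, an adversary can hide a cluster of size $n^{1/2+\Omega(1)}$ from all polynomials of degree $n^{c}$. The same staircase governs the certification of the density of small subgraphs of a random graph, where it connects the spectral bound to Kahale's bound.

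*Index Terms*— Graph clustering, convex optimization, semirandom models, sum of squares, low-degree polynomials, thresholds.

## 1. INTRODUCTION

A standard way to cluster a graph with adjacency matrix $\mathbf A$ is to solve

$$\underset{\mathbf L,\mathbf S}{\text{minimize}}\ \ \|\mathbf L\|_\star+\lambda\|\mathbf S\|_1\quad\text{subject to}\quad \mathbf L+\mathbf S=\mathbf A,\quad 0\le \mathbf L_{uv}\le 1. \tag{1}$$

Vinayak, Oymak and Hassibi [1] identified the *effective density* of the weakest cluster as the parameter that decides whether Program 1 succeeds. To leading order, their sufficient condition is that the signal of each cluster exceeds the spectral norm of the noise. Related guarantees, many for weighted versions of the program and sparse graphs, appear in [2–7].

Such guarantees survive a *monotone adversary* [8], who may add edges inside clusters and delete edges elsewhere. Moitra, Perry and Wein [9] showed that these apparently helpful changes can move a threshold, and asked for the semirandom analogues of the classical thresholds. We therefore ask the question of [1] about all efficient methods: how small an effective density can be recovered robustly?

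We study clusters that are much denser than the background. With $n$ nodes, background degree $d$ and clusters of size about $k$, the threshold is $\theta_\ell\sqrt d$, where $\ell=\lfloor 2\log_d(n/k)\rfloor$.

| $n/k$ between | $d^{1/2},\,d$ | $d,\,d^{3/2}$ | $d^{3/2},\,d^{2}$ | $d^{2},\,d^{5/2}$ | $d^{5/2},\,d^3$ |
|---|---|---|---|---|---|
| $\ell$ | 1 | 2 | 3 | 4 | 5 |
| $\theta_\ell$ | $2$ | $\sqrt3$ | $3/2$ | $\sqrt2$ | $4/3$ |

Thus the spectral norm of the noise stops being a barrier as soon as $k\ll n/d$. The limiting value 1 is the Kesten–Stigum value.

The steps have a simple origin. From a node of a typical $k$-set, about $(k/n)d^j$ non-backtracking walks of length $j$ end in the set. The spectrum allows this count to deviate by order $d^{j/2}$, but a count cannot be negative. This is an additional constraint exactly when $(k/n)d^{j/2}\ll1$, that is, for $j\le\ell$.

The closest earlier work concerns expanders. Kahale [12] proved that sufficiently small sets in near-Ramanujan graphs induce average degree at most about $1+\sqrt{d-1}$; see also [13]. Kunisky and Yu [14] showed, under a conjecture on random lifts, that efficient certificates cannot improve on this as the relative size of the set tends to zero. At the other end, Bandeira et al. [11] used quiet planting to give evidence that the constant 2 is optimal for certifying cuts with a fixed number of parts. Brennan and Bresler [10] gave lower bounds for semirandom dense subgraphs at the level of exponents.

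We borrow from Kahale the use of a test vector supported on layers around the set. From [11, 14] we borrow the idea of planting a nearly equitable partition, and from [15] the low-degree method with its count of cycles. To our knowledge, the staircase, robust recovery below the spectral norm down to each step, and the matching lower bounds are new.

Section 2 describes the model and Section 3 states the results. Section 4 discusses their scope. The proofs are in Sections 6 and 7.

## 2. MODEL

The node set $[n]$ contains disjoint clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. The remaining nodes, if any, are *outliers*. A pair of distinct nodes is a *cross pair* if no cluster contains both. Adjacency matrices have zero diagonal, and sums over pairs of nodes are over ordered pairs.

**Definition 1** (Semirandom Block Model). *The graph $\mathbf A$ has independent edges, with probability $p_i$ inside $\mathcal C_i$ and $q$ on cross pairs. A monotone adversary sees $\mathbf A$ and the clusters. It may add edges inside clusters and delete edges on cross pairs. Only the resulting graph $\mathbf A^*$ is observed.*

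We write $d=nq$. The effective density of $\mathcal C_i$ is $\mathbf{ED}_i=n_ip_i$, and $\mathbf{ED}_{\min}=\min_i \mathbf{ED}_i$. In our regime $n_iq=o(\sqrt d)$, so using $n_i(p_i-q)$ as in [6] would make no difference. The goal is to find the matrix $\mathbf L^0$ that equals 1 on $\bigcup_i\mathcal C_i\times\mathcal C_i$ and 0 elsewhere.

**Definition 2** (Low-Degree Advantage). *For laws $\mathbb P,\mathbb Q$ on graphs,*

$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup_{\deg f\le D}\ \frac{\mathbb E_{\mathbb P}f}{\sqrt{\mathbb E_{\mathbb Q}f^2}},$$

*where $f$ ranges over nonzero multilinear polynomials in the edge indicators.*

If $\mathrm{Adv}_D=O(1)$, no polynomial of degree $D$ separates the two laws by a growing number of standard deviations. For $D\gg\log n$, this is standard evidence that no efficient test has vanishing error [15, 16].

## 3. MAIN RESULTS

For $\ell\ge1$, define

$$\theta_\ell=\frac{\ell+3}{\ell+1}\quad(\ell\text{ odd}),\qquad\qquad \theta_\ell=\sqrt{\frac{\ell+4}{\ell}}\quad(\ell\text{ even}).$$

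Our program is a sum-of-squares tightening [17] of a weighted form of Program 1. Consider polynomials in $x_1,\dots,x_n$ modulo $x_v^2=x_v$, and put $|x|=\sum_vx_v$. Given an order $r$ and a size bound $\kappa$, write $f\succeq0$ if

$$f=\sum_i g_i^2+(\kappa-|x|)\sum_j \tilde g_j^2,\qquad \deg g_i\le r,\quad \deg \tilde g_j<r.$$

The variable of the program is a linear functional $\Lambda$ on polynomials of degree at most $2r$:

$$\begin{aligned}\text{minimize}\quad&\mathcal F(\mathbf L)=\gamma\operatorname{tr}\mathbf L+\sum_{u\ne v}(t-\mathbf A^*_{uv})\mathbf L_{uv}\\ \text{subject to}\quad&\mathbf L_{uv}=\Lambda(x_ux_v),\quad \mathbf L_{vv}\le1,\quad\Lambda(1)\le n,\\ &\Lambda(f)\ge0\ \text{ for all } f\succeq0.\end{aligned}\tag{2}$$

If all $n_i\le\kappa$, then $\Lambda(f)=\sum_if(\mathbb 1_{\mathcal C_i})$ shows that $\mathbf L^0$ is feasible. For $r\ge2$, every feasible $\mathbf L$ is positive semidefinite with entries in $[0,1]$. Hence $\operatorname{tr}\mathbf L=\|\mathbf L\|_\star$, and the second term of $\mathcal F$ is a weighted $\ell_1$ distance to $\mathbf A^*$ plus a constant. Program 2 is a semidefinite program of size $n^{O(r)}$ with a bounded feasible set. It does not use $K$.

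**Theorem 1.** *Fix $\ell\ge1$, $b\ge1$ and $\epsilon\in(0,1)$. There is $r=r(\ell,\epsilon)$ such that the following holds. Suppose that $d\ge\log^5n$, that all cluster sizes lie in $[k,bk]$, and that*

$$\frac kn\,d^{\ell/2}\to0,\qquad \mathbf{ED}_{\min}\ge(\theta_\ell+\epsilon)\sqrt d .$$

*Set $\kappa=bk$, $\gamma=(\theta_\ell+\epsilon/2)\sqrt d$ and $t=\epsilon\sqrt d/(4bk)$. With probability $1-o(1)$, for every action of the adversary and every feasible $\mathbf L$,*

$$\mathcal F(\mathbf L)-\mathcal F(\mathbf L^0)\ge\tfrac t2\|\mathbf L-\mathbf L^0\|_1 .$$

*In particular, $\mathbf L^0$ is the unique optimal $\mathbf L$, and an inverse polynomial accuracy suffices to find it.*

**Theorem 2.** *Fix $\ell\ge1$, $\epsilon\in(0,1)$, and $\alpha,\beta>0$ with $\beta<\frac12$ and $\ell<2\beta/\alpha<\ell+1$. Let $d=n^{\alpha+o(1)}$ and $k=n^{1-\beta+o(1)}$. Let there be one cluster, which contains each node independently with probability $k/n$ and has edge probability $p$. If*

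$$kp\le(\theta_\ell-\epsilon)\sqrt d,$$

*then there are a constant $c>0$, a number $q'\in[(1-\epsilon)q,q]$ and a monotone adversary such that the law $\mathbb P$ of $\mathbf A^*$ satisfies*

$$\mathrm{Adv}_{n^c}\big(\mathbb P,\,G(n,q')\big)=O(1).$$

Theorem 1 rests on a deterministic certificate, which also applies to graphs of large constant degree.

**Theorem 3.** *For every $\ell\ge1$ and $\epsilon>0$ there are $r$ and $\xi>0$ such that the following holds. Let $\mathbf N$ be the adjacency matrix of a graph on $[n]$. Suppose that, for some numbers $d$ and $q\in[0,d/n]$,*

$$\text{all degrees lie in }[(1-\xi)d+1,\ d],\qquad\|\mathbf N-q\mathbb 1\mathbb 1^T\|\le(2+\xi)\sqrt d,\qquad\kappa\,d^{\ell/2}\le\xi n.\tag{3}$$

*Then $x^T\mathbf Nx\preceq(\theta_\ell+\epsilon)\sqrt d\,|x|$. In particular, every set of at most $\kappa$ nodes induces average degree at most $(\theta_\ell+\epsilon)\sqrt d$.*

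### 3.1. Sharp Performance Bounds

**Recovery.** By a union bound, with high probability every set of $O(k)$ nodes of $G(n,q')$ induces average degree $O(kq+\log n)=o(\sqrt d)$. When $kp$ is of order $\sqrt d$, an algorithm that finds the cluster therefore distinguishes the two laws in Theorem 2. In the low-degree sense, Theorems 1 and 2 match.

**Many clusters.** Suppose that further clusters are present and cover $o(n)$ nodes. Reveal them, and apply Theorem 2 to the other $(1-o(1))n$ nodes. Edges that touch revealed nodes carry no information about the remaining cluster. So the threshold is again a condition on $\mathbf{ED}_{\min}$ alone.

**Certification.** With $kp=(\theta_\ell-\epsilon)\sqrt d$, any certificate that rules out such a cluster in $G(n,q')$ also distinguishes the two laws. In the same sense, the constant of Theorem 3 is optimal for random graphs.

### 3.2. The Constants

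Both proofs lead to the same tridiagonal matrix. Let $J(\theta)$ be indexed by $0,1,2,\dots$, with $J_{00}=\theta$, $J_{j,j+1}=J_{j+1,j}=1$, and all other entries zero. Put $h=\lfloor\ell/2\rfloor$ and $h'=\lceil\ell/2\rceil-1$, so that $h+h'=\ell-1$. Let $J_\ell(\theta)$ be the submatrix with rows $0,\dots,h$ and columns $0,\dots,h'$.

**Lemma 1.**

1. *If $\theta>\theta_\ell$, the top singular value of $J_\ell(\theta)$ exceeds 2 and has entrywise positive singular vectors.*
2. *There is a symmetric tridiagonal matrix $\widehat J$ on $\{0,\dots,h\}$, with ones next to the diagonal, such that $\|\widehat J\|\le2$. Its diagonal entries are $\vartheta_0=\theta_\ell$ and $\vartheta_a=0$ for $a\ge1$, except that $\vartheta_h<0$ when $\ell$ is even.*

*Proof.* The bipartite graph between the rows and columns of $J_\ell(\theta)$ is a path. One edge has weight $\theta$ and joins two arms with $h+1$ and $h'+1$ nodes. An eigenvector with eigenvalue 2 must grow linearly along each arm from its outer end. The two central equations have a positive solution exactly when

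$$\theta^2=\Big(1+\frac1{h+1}\Big)\Big(1+\frac1{h'+1}\Big)=\theta_\ell^2 .$$

The Perron–Frobenius theorem gives $\|J_\ell(\theta_\ell)\|=2$ and the first statement.

For odd $\ell$, take $\widehat J=J_\ell(\theta_\ell)$. For even $\ell$, put $\phi_j=1-j(\theta_\ell-1)$ and $\psi_j=(-1)^j(1+j(\theta_\ell+1))$. These satisfy $J(\theta_\ell)\phi=2\phi$ and $J(\theta_\ell)\psi=-2\psi$. The identity $\theta_\ell^2=1+2/h$ gives $\phi_{h+1}/\phi_h=\psi_{h+1}/\psi_h$. Take this negative number as $\vartheta_h$. The restrictions of $\phi$ and $\psi$ to $\{0,\dots,h\}$ are then eigenvectors of $\widehat J$. The first is positive and the second alternates in sign, so $\pm2$ are the extreme eigenvalues. ∎

## 4. DISCUSSION AND CONCLUSION

For small clusters in sparse graphs, convex optimization can recover effective densities below the spectral norm of the noise without giving up robustness. Each further factor $\sqrt d$ in $n/k$ lowers the threshold by one step.

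The results have the following limits.

- Theorem 2 is an unconditional statement about polynomials. Its extension to all polynomial-time algorithms is conjectural.
- Theorem 1 allows the clusters to cover the whole graph, but the matching lower bound is proved only when they cover $o(n)$ nodes.
- We do not determine the threshold in the windows $n/k\asymp d^{\ell/2}$ between steps.
- For $k\ll\sqrt n$, Theorem 1 remains valid, but we do not claim that it is sharp. Different algorithms become available there [20].

## 6. PROOFS FOR SUCCESS

**Notation.** All polynomials in this section have degree bounded in terms of $\ell$ and $\epsilon$. The order $r$ is chosen last, large enough to cover every step.

Call a polynomial *positive* if it is a nonnegative combination of products of boundedly many factors $x_v$ and $1-x_v$. Each such product equals its own square, so a positive polynomial is a sum of squares. Write $f\trianglerighteq g$ if $f-g$ is positive, entrywise for vectors and matrices. This relation implies $f\succeq g$ and is preserved under multiplication by positive polynomials. In particular, $0\trianglelefteq y\trianglelefteq y'$ implies $\|y\|^2\preceq\|y'\|^2$.

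A polynomial matrix $M$ is *bounded by* $m$ if $\|My\|^2\preceq m^2\|y\|^2$ for all polynomial vectors $y$. Bounds multiply under products. They add under sums, because $2\langle y,y'\rangle\preceq s\|y\|^2+s^{-1}\|y'\|^2$ for $s>0$. A constant matrix is bounded by its spectral norm, and $X=\operatorname{diag}(x)$ is bounded by 1. Lagrange's identity gives

$$\langle x,y\rangle^2\preceq|x|\,\|y\|^2\preceq\kappa\|y\|^2,\tag{4}$$

so $xx^T$ is bounded by $\kappa$.

### 6.1. The certificate

We prove a weighted form of Theorem 3.

**Lemma 2.** *For every $\ell\ge1$ and $\epsilon\in(0,1)$ there are $r$, $\xi>0$ and $C$ such that the following holds under (3). If $f=Xf$ is a vector of positive polynomials, each built from products of at most two factors, then*

$$f^T\mathbf Nf\preceq(\theta_\ell+\epsilon)\sqrt d\,\|f\|^2+\frac C{\sqrt d}\sum_vf_v^2\,(\mathbf Nx)_v .$$

Taking $f=x$ gives $(1-C/\sqrt d)\,x^T\mathbf Nx\preceq(\theta_\ell+\epsilon)\sqrt d\,|x|$. Since (3) forces $d\ge1/\xi$, Theorem 3 follows after decreasing $\epsilon$ and $\xi$.

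*Proof.* Put $\theta=\theta_\ell+\epsilon$ and $B=\mathbf N/\sqrt d$. We will choose integers $T$ and $R$. Until the last step, constants $C$ depend only on $\ell$ and $\epsilon$, and not on $T$, $R$ or $\xi$.

By (3), $B=B_0+(q/\sqrt d)\mathbb 1\mathbb 1^T$ with $\|B_0\|\le2+\xi$. Hence $XBX$ is bounded by $2+\xi+\kappa\sqrt d/n\le3$.

*Step 1: an approximate Perron vector.* Let

$$\Gamma=\operatorname{diag}(\mathbf Nx)/d,\qquad F=(I-\Gamma)^T,\qquad H=FXBXF,$$

where the exponent $T$ is a power. The factor $F$ suppresses nodes with many neighbors in the set.

All degrees are at most $d$, so $\Gamma$ and $I-\Gamma$ are positive. Hence so are $F$ and $I-F$. A univariate polynomial that is nonnegative on $[0,1]$ is a combination of $1$, $s$, $1-s$ and $s(1-s)$ with sum-of-squares coefficients. Its value at $\Gamma_{vv}$ is therefore a sum of squares. It follows that $F$ is bounded by 1, that $\Gamma F$ is bounded by $1/T$, and that

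$$(1-F_{vv})^2f_v^2\preceq T\,\Gamma_{vv}f_v^2.\tag{5}$$

Define the positive vector

$$w=\sum_{i=0}^R(H/\theta)^if=Xw .$$

Since $XBX\trianglerighteq H$, we have

$$XBw\trianglerighteq Hw\trianglerighteq\theta w-\theta f.\tag{6}$$

Also $w=f+Hw'/\theta$ for a vector $w'$ with $0\trianglelefteq w'\trianglelefteq w$. As $\Gamma H$ is bounded by $3/T$,

$$\|\Gamma w\|^2\preceq2\|f\|^2+18\,T^{-2}\|w\|^2.\tag{7}$$

*Step 2: layers.* Put $v_0=w$. For $j\ge1$, define

$$v_j(u)=d^{-j/2}\sum w_{u_0}(1-x_{u_1}),$$

where the sum is over non-backtracking walks $u_0,u_1,\dots,u_j=u$. These vectors are positive, and

$$\langle\mathbb 1,v_j\rangle\trianglelefteq d^{j/2}\langle\mathbb 1,w\rangle=d^{j/2}\langle x,w\rangle.\tag{8}$$

Let $\mathsf D$ be the diagonal matrix of degrees. Extending a walk by one step, and separating the extensions that backtrack, gives

$$\begin{aligned}Bv_0&=v_1+XBw,\\ Bv_1&=v_2+(\mathsf D/d-\Gamma)\,v_0,\\ Bv_j&=v_{j+1}+d^{-1}(\mathsf D-I)\,v_{j-1}\qquad(j\ge2).\end{aligned}$$

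By (3) and (6), it follows that

$$Bv_j\trianglerighteq\sum_iJ(\theta)_{ij}\,v_i-e_j,\tag{9}$$

where $e_0=\theta f$, $e_1=\xi w+\Gamma w$, and $e_j=\xi v_{j-1}$ for $j\ge2$.

*Step 3: the test vectors.* By Lemma 1, there are $s>2$ and vectors $a,a'$ with positive entries such that $J_\ell(\theta)a=sa'$ and $J_\ell(\theta)^Ta'=sa$. Put

$$y=\sum_{j=0}^{h'}a_jv_j,\qquad y'=\sum_{j=0}^ha'_jv_j,\qquad Y=\|y\|^2+\|y'\|^2 .$$

For $j\le h$ we have $0\trianglelefteq v_j\trianglelefteq Cy'$, so $\|v_j\|^2\preceq CY$. In particular, $\|w\|^2\preceq CY$.

Sum (9) with weights $a$ and $a'$, and discard the positive terms whose indices are out of range. This gives

$$By\trianglerighteq sy'-e,\qquad By'\trianglerighteq sy-e',$$

where, by (7),

$$\|e\|^2+\|e'\|^2\preceq C\|f\|^2+C(\xi^2+T^{-2})\,Y .$$

Pair the two inequalities with the positive vectors $y'$ and $y$, and add:

$$2\langle y',By\rangle\succeq sY-\langle y',e\rangle-\langle y,e'\rangle\succeq sY-\frac{s-2}4Y-\frac{\|e\|^2+\|e'\|^2}{s-2}.$$

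On the other hand, (3), (4), (8) and $h+h'=\ell-1$ give

$$\begin{aligned}2\langle y',By\rangle&\preceq(2+\xi)Y+\frac{2\sqrt d}n\langle\mathbb 1,y\rangle\langle\mathbb 1,y'\rangle\\ &\preceq(2+\xi)Y+C\,\frac{\kappa d^{\ell/2}}n\|w\|^2\ \preceq\ (2+C\xi)Y .\end{aligned}$$

Fix $T$ large and $\xi$ small in terms of $\ell$ and $\epsilon$. Comparing the two estimates yields $Y\preceq C\|f\|^2$. Therefore

$$\|(H/\theta)^Rf\|^2\preceq\|w\|^2\preceq C_1\|f\|^2,\tag{10}$$

with $C_1$ independent of $R$.

*Step 4: from a high power to the first power.* The polynomial $(1+\epsilon)+(1+\epsilon)^{1-2R}z^{2R}-z$ is nonnegative on $\mathbb R$, so it is a sum of squares. Substitute the symmetric matrix $H/\theta$ for $z$. Choosing $R$ large in (10), we obtain

$$f^THf\preceq\theta(1+2\epsilon)\|f\|^2 .$$

Finally, $XBX(I+F)$ is bounded by 6. So (5) gives

$$f^TBf-f^THf=\big\langle(I-F)f,\ XBX(I+F)f\big\rangle\preceq\epsilon\|f\|^2+\frac{9T}\epsilon\sum_v\Gamma_{vv}f_v^2 .$$

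Add the last two displays and multiply by $\sqrt d$. This proves the lemma with $8\epsilon$ in place of $\epsilon$, which suffices. ∎

### 6.2. Properties of the random graph

We now prove Theorem 1. Raising $p_i$ is a monotone change, so we may assume that $n_ip_i=(\theta_\ell+\epsilon)\sqrt d$ for all $i$. Let $\mathbf N\sim G(n,q)$ agree with $\mathbf A$ on cross pairs. With probability $1-o(1)$, the following statements hold.

1. All degrees of $\mathbf N$ are $(1+o(1))d$, and $\|\mathbf N-q\mathbb 1\mathbb 1^T\|\le(2+o(1))\sqrt d$.
2. In $\mathbf N$, each node has at most $\Delta=O(qk+\log n)=o(\sqrt d)$ neighbors in each cluster.
3. All degrees of the induced graph $\mathbf A[\mathcal C_i]$ are $(1+o(1))n_ip_i$. Its Laplacian dominates $(1-o(1))p_i$ times the Laplacian of the complete graph on $\mathcal C_i$, uniformly in $i$.

The degree estimates are Chernoff bounds. The norm estimate is the bound $2\sqrt d+O(d^{1/4}\log n)$ of [18]. For the Laplacian, the matrix Chernoff bound [19] shows that the second smallest Laplacian eigenvalue of $G(m,p)$ is below $(1-s)mp$ with probability at most $me^{-s^2mp/4}$. Here $mp\ge\log^{5/2}n$.

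By the first statement, Lemma 2 applies to $\mathbf N$, with its maximum degree in the role of $d$.

### 6.3. Bounding the cross edges

For $v\in\mathcal C_i$, let $s_v=n_i^{-1}\sum_{u\in\mathcal C_i}x_u$. For outliers, let $s_v=0$. Split $x=f+g$ into the positive vectors $f_v=x_v(1-s_v)$ and $g_v=x_vs_v$, and put

$$\Phi=\sum_vf_v,\qquad\Psi=\sum_{\text{cross}}x_ux_v .$$

**Lemma 3.** *For large $n$,*

$$\sum_{\mathrm{cross}}\mathbf A_{uv}x_ux_v\preceq(\theta_\ell+\epsilon/4)\sqrt d\ \Phi+\frac{2\Delta}k\Psi .$$

*Proof.* We have $x_ux_v\trianglelefteq f_uf_v+x_ug_v+g_ux_v$. For every node $u$ and every cluster,

$$\sum_{v\in\mathcal C_i}\mathbf N_{uv}g_v\trianglelefteq\frac\Delta k\sum_{v\in\mathcal C_i}x_v.\tag{11}$$

So the left side of the lemma is $\preceq f^T\mathbf Nf+(2\Delta/k)\Psi$.

Since $f_v^2\trianglelefteq f_v$, we have $\|f\|^2\preceq\Phi$. Using (11) again,

$$\sum_vf_v^2(\mathbf Nx)_v\preceq f^T\mathbf Nf+\frac\Delta k|x|\,\Phi\preceq f^T\mathbf Nf+b\Delta\,\Phi .$$

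Lemma 2, applied with $\epsilon/8$, now gives $(1-o(1))f^T\mathbf Nf\preceq(\theta_\ell+\epsilon/8+o(1))\sqrt d\,\Phi$. The claim follows. ∎

### 6.4. The Final Step

Let $(\Lambda,\mathbf L)$ be feasible. The matrix $\mathbf L-\mathbf L^0$ is nonpositive inside clusters and nonnegative on cross pairs. Every change made by the adversary therefore increases $\mathcal F(\mathbf L)-\mathcal F(\mathbf L^0)$ or leaves it unchanged. So we may take $\mathbf A^*=\mathbf A$, and the difference equals

$$\sum_{\text{cross}}(t-\mathbf A_{uv})\mathbf L_{uv}+\gamma\sum_{v\text{ outlier}}\Lambda(f_v)+\sum_i\Big[\sum_{u\ne v\in\mathcal C_i}(\mathbf A_{uv}-t)(1-\mathbf L_{uv})-\gamma\sum_{v\in\mathcal C_i}(1-\mathbf L_{vv})\Big].$$

Inside a cluster, write

$$1-\mathbf L_{uv}=(1-\mathbf L_{vv})+\Lambda\big(x_v(1-x_u)\big).\tag{12}$$

The polynomial $\sum_{u,v\in\mathcal C_i}\mathbf A_{uv}x_v(1-x_u)$ is the Laplacian form of $\mathbf A[\mathcal C_i]$. The same form for the complete graph is $n_i\sum_{v\in\mathcal C_i}f_v$. By the third statement of Section 6.2 and $tn_i\le\epsilon\sqrt d/4$, the $i$-th bracket is at least

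$$\frac{\epsilon\sqrt d}8\sum_{v\in\mathcal C_i}(1-\mathbf L_{vv})+\gamma\sum_{v\in\mathcal C_i}\Lambda(f_v).$$

Apply $\Lambda$ to Lemma 3, and note that $2\Delta/k\le t/2$. We obtain

$$\mathcal F(\mathbf L)-\mathcal F(\mathbf L^0)\ge\frac t2\Big[\Lambda(\Psi)+bk\,\Lambda(\Phi)+bk\sum_i\sum_{v\in\mathcal C_i}(1-\mathbf L_{vv})\Big].$$

By (12), the last bracket is at least $\|\mathbf L-\mathbf L^0\|_1$. This proves Theorem 1. ∎

## 7. PROOFS FOR FAILURE

We construct a random graph $\widetilde{\mathbf A}$ in which the cluster is surrounded by $h=\lfloor\ell/2\rfloor$ layers. We show that a monotone adversary can produce it, and then compute its low-degree moments. An event is *overwhelmingly likely* if it fails with probability $\exp(-n^{\Omega(1)})$.

### 7.1. Construction of the planted graph

#### 7.1.1. Parameters

Set

$$\eta=\epsilon/10,\qquad\rho=1-\eta,\qquad q'=\frac q{1+5\eta},\qquad d'=nq',\qquad\delta=k/n .$$

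Each node $i$ independently receives a class $a_i\in\{0,\dots,h,h+1\}$. Class 0 is the cluster. Class $h+1$ is the *bulk*, also written $*$. The class probabilities are

$$\pi_a=\delta\,(d')^a\quad(a\le h),\qquad\pi_*=1-\sum_{a\le h}\pi_a .$$

The assumption $\ell<2\beta/\alpha<\ell+1$ gives $\alpha<1$ and

$$\pi_h=n^{-\Omega(1)},\qquad\pi_hd'=n^{\Omega(1)},\qquad\pi_h\sqrt{d'}=n^{\Omega(1)}\ \text{ if $\ell$ is even}.\tag{13}$$

With $\vartheta_a$ from Lemma 1, define the internal rates

$$B_a=d'+\rho\vartheta_a\sqrt{d'}/\pi_a\quad(a\le h),\qquad B_*=0.$$

For large $n$ we have $p\le B_0/n\le1$. By (13), $0\le B_a\le d'$ for $a\ge1$.

Put $c_a=1$ for $a\le h$, and $c_*=\lfloor\pi_hd'\rfloor$. Put $\rho_0=0$, and $\rho_a=\rho$ for $a\ge1$. A node of class $a$ will make $c_a$ attempts to pick a parent in class $a-1$, each succeeding with probability about $\rho_a$. It will also send about $m_a$ edges to the bulk. We define $m_a$ by the following equations, which equalize the expected degrees:

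$$\pi_aB_a+m_a+\frac{\pi_{a+1}c_{a+1}\rho}{\pi_a}=d'\quad(a\le h),\qquad m_*+\sum_{a=0}^{h+1}\frac{\pi_a(m_a-c_a\rho_a)}{\pi_*}=d'.\tag{14}$$

Then $m_a=(\eta+o(1))d'$ for $a\le h$, and $m_*=(\frac12+o(1))d'$. In particular, $m_a/c_a=n^{\Omega(1)}$ for every class.

#### 7.1.2. Edges

A pair inside a class $a\le h$ is an edge independently with probability $B_a/n$. Every other pair is independently given to one of its two ends, chosen uniformly. If this *owner* has class $a$, the pair also receives a uniform color in $[c_a]$.

A *gadget* consists of a node $i$, of class $a$ say, and one of its colors. Among the pairs of that color owned by $i$, let $P$ be those leading to class $a-1$, and let $G$ be those leading to the bulk. Put

$$\omega=\frac{2m_a}{n\pi_*},\qquad\nu=\frac{2c_a\rho_a}{n\pi_{a-1}},\qquad\nu'=\frac{2c_a\rho_a}{n\pi_*}.$$

For $a=0$ we take $P=\emptyset$ and $\nu=0$. Let $\mu$ be the product Bernoulli$(\omega)$ law on $z\in\{0,1\}^G$, and let

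$$\zeta(z)=\nu'\sum_{e\in G}\frac{z_e-\omega}{\omega(1-\omega)} .$$

The gadget outputs at most one *parent edge* from $P$, together with the *bulk edges* indicated by $z$. Its *ideal law* is the signed measure

$$(\text{parent edge }e,\ z)\mapsto\nu\,\mu(z),\qquad(\text{no parent edge},\ z)\mapsto\big(1-\nu|P|-\zeta(z)\big)\mu(z).\tag{15}$$

The small tilt $\zeta$ will make the Fourier coefficient of every graph with a leaf vanish.

Call a gadget *typical* if $|G|$ is within a factor $1\pm\eta/4$ of $n\pi_*/(2c_a)$ and, for $a\ge1$, $|P|$ is within the same factor of $n\pi_{a-1}/(2c_a)$. Both reference values are $n^{\Omega(1)}$. So it is overwhelmingly likely that all gadgets are typical.

An atypical gadget outputs nothing. A typical gadget uses (15) with $\zeta$ replaced by

$$\tilde\zeta=\zeta\mathbb 1_{|\zeta|\le\eta/8}-\mathbb E_\mu\big[\zeta\mathbb 1_{|\zeta|\le\eta/8}\big].$$

This is a probability law, since $\nu|P|\le1-3\eta/4$ and $|\tilde\zeta|\le\eta/4$. The summands and the variance of $\zeta$ are $O(c_a/m_a)$, so Bernstein's inequality gives

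$$\mathbb E_\mu|\zeta-\tilde\zeta|\le\exp(-n^{\Omega(1)}).\tag{16}$$

Gadgets act independently, and there are no further edges. This defines $\widetilde{\mathbf A}$.

### 7.2. The adversary

**Lemma 4.** *The graphs $\mathbf A$ and $\widetilde{\mathbf A}$ can be coupled, with the same cluster, so that it is overwhelmingly likely that $\widetilde{\mathbf A}\ge\mathbf A$ inside the cluster and $\widetilde{\mathbf A}\le\mathbf A$ on cross pairs.*

*Proof.* Given the cluster, in both graphs its internal edges are independent of each other and of the remaining edges. Since $B_0/n\ge p$, it suffices to treat cross pairs.

Put $q_1=(1+3\eta)q'$ and $q_2=2\eta q'$. Define an intermediate graph $G^\circ$ on nodes with the same random classes, using the following independent choices.

- Each node of class $a\in\{1,\dots,h\}$ is joined to a uniform node of class $a-1$.
- Pairs inside a class $a\ge1$, and pairs between class $h$ and the bulk, are edges with probability $q_1$.
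- Pairs between a class $a<h$ and the bulk are edges with probability $q_2$.

*The cross edges of $\widetilde{\mathbf A}$ embed in $G^\circ$.* Condition on the classes, the owners, and each node's numbers of parent edges and bulk edges, but not on the colors. By symmetry, these edge sets are independent uniform subsets, of the given sizes, of the corresponding owned pairs.

In a typical gadget, $z$ has density at most 2 with respect to $\mu$, and $\omega|G|=n^{\Omega(1)}$. By Chernoff bounds, the bulk edges of each node can be placed, with overwhelming probability, inside a fresh Bernoulli$((1+\eta)\omega)$ subset of its owned pairs to the bulk.

A bulk node has at most $c_*$ parent edges, among about $n\pi_h/2$ owned pairs to class $h$. By (13), these can likewise be placed inside a fresh Bernoulli$(2(1+\eta)q')$ subset.

Now average over the owners. The enlarged edge sets give independent edges, with probabilities at most those of $G^\circ$. The edges inside classes $1,\dots,h$ are already independent, with probability at most $q'$. A node of class $a\in\{1,\dots,h\}$ has at most one parent, which is uniform in class $a-1$ and independent of these other edges. Give it a uniform parent if it has none.

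*The graph $G^\circ$ embeds in the cross edges of $\mathbf A$.* Since $q_1+q_2=q$, on cross pairs $\mathbf A$ contains the union of independent random graphs $G_1$ and $G_2$ with edge probabilities $q_1$ and $q_2$. We generate the classes by exploring $G_1$ from the cluster.

Suppose that classes $0,\dots,a-1$ have been found, where $a\le h$. It is overwhelmingly likely that class $a-1$ has $(1+o(1))n\pi_{a-1}$ nodes. Each unclassified node then independently has a $G_1$-neighbor in that class with probability

$$(1+3\eta+o(1))\,\pi_a\ \ge\ \frac{\pi_a}{1-\pi_0-\dots-\pi_{a-1}} .$$

Thin these nodes independently, so that each unclassified node joins class $a$ with exactly the probability on the right. Choose its parent uniformly among its $G_1$-neighbors in class $a-1$. By symmetry, this parent is uniform in that class.

The classes and parents now have the required law. The exploration has examined no pair inside a class and no pair between class $h$ and the bulk. Use $G_1$ on these pairs, and $G_2$ between the classes $a<h$ and the bulk. This realizes $G^\circ$ inside $\mathbf A$. ∎

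The adversary samples $\widetilde{\mathbf A}$ from its conditional law given $\mathbf A$ and the cluster. It outputs $\widetilde{\mathbf A}$ if this is a monotone change, and $\mathbf A$ otherwise.

### 7.3. A formula for the moments

Give each gadget of class $a$ an indeterminate $\mathsf x$, with the formal moments

$$\mathcal E\,1=1,\qquad\mathcal E\,\mathsf x=\rho_a,\qquad\mathcal E\,\mathsf x^j=0\quad(j\ge2).$$

Extend $\mathcal E$ linearly, and multiplicatively over distinct gadgets. Let it also average over the classes. It is a linear functional, and we never use positivity for it.

Under the ideal law (15), a product of $j$ distinct bulk-edge indicators has mean $\omega^j-j\nu'\omega^{j-1}$. With one additional parent-edge indicator, the mean is $\nu\omega^j$. With two or more, it is zero. These are exactly the formal moments obtained by substituting

$$\frac{2c_a\mathsf x}{n\pi_{a-1}}\ \text{ for each pair in }P,\qquad\omega-\frac{2c_a\mathsf x}{n\pi_*}\ \text{ for each pair in }G.$$

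Let $\mathsf X_i$ be the sum of the indeterminates of node $i$. Owners and colors are independent across pairs, so they can be averaged one pair at a time. For every edge set $H$, the ideal mean of $\prod_{ij\in H}\widetilde{\mathbf A}_{ij}$ is therefore $\mathcal E\prod_{ij\in H}(\lambda_{ij}/n)$, where

$$\lambda_{ij}=B_{a_i}\mathbb 1_{a_i=a_j}+\varphi_{ij}+\varphi_{ji},\qquad\varphi_{ij}=\mathsf X_i\,\frac{\mathbb 1_{a_j=a_i-1}}{\pi_{a_j}}+(m_{a_i}-\mathsf X_i)\,\frac{\mathbb 1_{a_j=*}}{\pi_*}.$$

Put $\sigma^2=d'(1-q')$ and $W_{ij}=(\lambda_{ij}-d')/\sigma$. The polynomials

$$\chi_H=\prod_{ij\in H}\frac{\mathbf A^*_{ij}-q'}{\sqrt{q'(1-q')}}$$

form an orthonormal basis under $G(n,q')$. Hence $\mathrm{Adv}_D^2=\sum_{|H|\le D}(\mathbb E_{\mathbb P}\chi_H)^2$.

Given the classes, owners and colors, the mean of a monomial is a product of numbers in $[-1,1]$, under both the actual and the ideal gadget laws. By (16) and Lemma 4, its mean under $\mathbb P$ differs from its ideal mean by $\exp(-n^{\Omega(1)})$. There are $n^{O(D)}$ sets $H$, and the absolute coefficients of each $\chi_H$ sum to $n^{O(D)}$. So, for $D=n^c$ with $c$ small,

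$$\mathrm{Adv}_D\le\Big(\sum_{|H|\le D}n^{-|H|}\,Z_H^2\Big)^{1/2}+o(1),\qquad Z_H=\mathcal E\prod_{ij\in H}W_{ij}.\tag{17}$$

### 7.4. The transfer matrix

Associate with node $i$ the feature vector $\mathbf f_i=(u_i,g_i)$, of dimension $2h+3$, given by

$$u_{i,a}=\frac{\mathbb 1_{a_i=a}}{\sqrt{\pi_a}}\quad(a\le h+1),\qquad g_{i,a}=\frac{\mathbb 1_{a_i=a+1}\,(\mathsf X_i-c_{a+1}\rho)}{\sigma\sqrt{\pi_a}}\quad(a\le h).$$

The functional $\mathcal E$ factorizes over distinct nodes.

Let $\bar\lambda_{ab}$ be the value of $\lambda_{ij}$ for $a_i=a$ and $a_j=b$, with $\mathsf X_i$ and $\mathsf X_j$ replaced by their means. Define matrices $M$ and $Q$ by

$$M_{ab}=\sqrt{\pi_a\pi_b}\ \frac{\bar\lambda_{ab}-d'}\sigma,\qquad(Qu)_a=u_a-\sqrt{\pi_a/\pi_*}\ u_*\quad(a\le h).$$

Then

$$W_{ij}=\mathbf f_i^T\,\mathsf E\,\mathbf f_j,\qquad\mathsf E=\begin{pmatrix}M&Q^T\\Q&0\end{pmatrix}.$$

Put $\mathsf V=\mathcal E\,\mathbf f_i\mathbf f_i^T$ and $\mathsf T=\mathsf E\mathsf V$.

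**Lemma 5.** *There are constants $C$ and $\bar\rho<1$ such that, for large $n$:*

1. *$\mathsf E\,(\mathcal E\mathbf f_i)=0$.*
2. *$\|\mathsf E\|\le C$, and $\|\mathsf T^j\|\le C\bar\rho^{\,j}$ for all $j\ge0$.*
3. *For $j\ge2$, the value of $\mathcal E$ on any product of $j$ coordinates of $\mathbf f_i$ is at most $C^jj!\,\delta^{1-j/2}$ in absolute value.*

*Proof.* We have $\mathcal E\mathbf f_i=(\sqrt\pi,0)$, where $\sqrt\pi=(\sqrt{\pi_a})_a$. Equations (14) say that $\sum_b\pi_b\bar\lambda_{ab}=d'$ for every $a$, that is, $M\sqrt\pi=0$. Also $Q\sqrt\pi=0$. This proves the first statement.

For $a,b\le h$,

$$\bar\lambda_{ab}=B_a\mathbb 1_{a=b}+\frac{\rho\,\mathbb 1_{|a-b|=1}}{\pi_{\min(a,b)}} .$$

If $a\ne b$, then $\sqrt{\pi_a\pi_bd'}\le\pi_h\to0$. So the block of $M$ on $\{0,\dots,h\}$ tends to $\rho\widehat J$. The identity $M\sqrt\pi=0$ then shows that the row and column of the bulk tend to zero. Moreover, $Q\to(I\ \ 0)$.

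Given class $a\ge1$, the formal variance of $\mathsf X_i$ is $-c_a\rho^2$. Hence $\mathsf V$ is diagonal, with entries 1 on the $u$-coordinates and

$$-\frac{\pi_{a+1}c_{a+1}\rho^2}{\pi_a\sigma^2}\to-\rho^2$$

on the $g$-coordinates. Apart from one zero row and column, $\mathsf T$ therefore tends to

$$\begin{pmatrix}\rho\widehat J&-\rho^2I\\I&0\end{pmatrix}.$$

The eigenvalues of this matrix solve $z^2-\rho\tau z+\rho^2=0$, where $\tau$ is an eigenvalue of $\widehat J$. By Lemma 1, $|\tau|\le2$, so they all have modulus $\rho<1$. Thus a fixed power of $\mathsf T$ has norm at most $1/2$ for all large $n$. This proves the second statement.

Given class $a$, the formal moment generating function of $\mathsf X_i-c_a\rho_a$ is $\big((1+\rho_az)e^{-\rho_az}\big)^{c_a}$. It is bounded by a constant on the disc $|z|\le1/(2\sqrt{c_a})$. Cauchy's estimate bounds the $j$-th centered moment by $Cj!\,(2\sqrt{c_a})^j$.

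A nonzero product of coordinates of $\mathbf f_i$ is supported on a single class $a$. For $a\ge1$ we have $c_a/(\pi_{a-1}\sigma^2)\le C/\pi_a$. The mean of the product is therefore at most $C^jj!\,\pi_a^{1-j/2}$ in absolute value. Since $\pi_a\ge\delta$, the third statement follows. ∎

### 7.5. The Final Step

The quantity $Z_H$ is multiplicative over the connected components of $H$. By the first statement of Lemma 5, it vanishes if $H$ has a node of degree one. Every remaining $H$ is a disjoint union of cycles and a graph $H'$ that has minimum degree at least two and no cycle component. The sum in (17) is at most the product of the sums over these two kinds of graphs.

*Cycles.* A cycle of length $j$ has $Z_H=\operatorname{tr}\mathsf T^j$, and there are at most $n^j/(2j)$ such cycles. The sum over disjoint unions of cycles is at most

$$\exp\Big(\sum_{j\ge3}\frac{(\operatorname{tr}\mathsf T^j)^2}{2j}\Big)=O(1).$$

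*The other components.* A nonempty $H'$ has $v$ nodes and $v+j$ edges for some $j\ge1$. Its nodes of degree at least three satisfy $\sum(\deg-2)=2j$. There are at most $2j$ of them, their degrees sum to at most $6j$, and they are joined by at most $3j$ paths.

Apply $\mathcal E$ to the interior nodes of a path with $m$ edges. The result is the matrix $\mathsf T^{m-1}\mathsf E$, whose entries are bounded. Next, sum over the coordinates at the ends of all paths, and apply the third statement of Lemma 5 at each node of degree at least three. This gives

$$|Z_{H'}|\le(CD)^{6j}\,\delta^{-j}.$$

Each path is described by its two ends and its length. So there are at most $(CD)^{Cj}$ isomorphism types for a given $j$, and each has at most $n^v$ copies. After enlarging $C$, the sum over all $H'$, including the empty graph, is at most

$$1+\sum_{j\ge1}\Big(\frac{(CD)^C}{\delta^2n}\Big)^j .$$

Since $\delta^2n=n^{1-2\beta+o(1)}$ and $\beta<\frac12$, this is $1+o(1)$ for $D=n^c$ with $c$ small. By (17), $\mathrm{Adv}_D=O(1)$. This proves Theorem 2. ∎
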